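# A Random-Set Proof of the Regret Bound for Evidential Weighted Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief function theory (BFT) has recently been used to design online learners that may abstain. The main theorem of Campagner, Arredondo, Ciucci and Cabitza (ECAI 2025, Theorem 3.4) bounds the regret of one such learner, Evidential Weighted Majority, independently of the number of experts. As printed, the theorem is false, and so cannot be proved at full strength: it lacks a restriction on the cost of abstention. In this article we determine the necessary and sufficient restriction and, under it, prove a sharper bound in a few lines, for every learning rate. The proof estimates a single quantity, the probability that a random set of experts is non-empty, and relies on no earlier result. We also recover the published inequality for arbitrary abstention costs, provided that correct predictions are free and the horizon is long compared with the number of experts.

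## 1 Introduction

In *learning from expert advice* (LEA), a learner predicts a sequence of labels after consulting $N$ experts, and is judged by its *regret* against the best of them. Multiplicative-weight methods [5, 9] achieve regret of order $\sqrt{T\ln N}$ over $T$ rounds. A *cautious* learner may also abstain at a fixed cost $c$ [4]: for $c<1/2$, Neu and Zhivotovskiy [10] obtain regret of order $\ln N/(1-2c)$.

Campagner et al. [3] approach cautious prediction through BFT [12]. Their Evidential Weighted Majority algorithm samples a *set* of experts and abstains when its members disagree, and their Theorem 3.4 asserts a regret bound in which $N$ does not appear. However, a large set of experts can force this algorithm to abstain in every round, and the hypotheses allow an abstention to cost as much as a mistake. The statement therefore needs a correction.

In this article we make two contributions. First, we give a short proof of the bound (Theorem 3.1) and show that it covers every loss and learning rate for which the bound is true (Theorem 3.2). Second, we show that expensive abstentions can violate the bound only over horizons of order at most $N\ln N$ (Theorem 3.3).

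The original proof appears in a separate supplement to [3], which we were unable to consult, and we know of no other. Our comparisons therefore concern the published statement.

## 2 Background

Let $Y=\{0,1\}$, let $\mathcal H$ be a set of $N\ge1$ experts, and fix any sequence $(x_1,y_1),\dots,(x_T,y_T)$ in $X\times Y$, with $T\ge 1$. We write $C_t=\{h\in\mathcal H:h(x_t)=y_t\}$ for the experts that are correct in round $t$, and $L$ for the smallest number of mistakes made by an expert.

A non-empty set $A\subseteq\mathcal H$ predicts $A(x)=\{h(x):h\in A\}$, where the prediction $Y$ is an abstention. Predicting $S$ when the label is $y$ costs $l(y,S)\in[0,1]$. We denote by

$$\alpha=\max\{l(y,S):y\in S\subseteq Y\}$$

the largest cost of a prediction that contains the true label. The standard loss $l_c$ charges $0$ for the correct label, $1$ for the wrong one and $c$ for an abstention. For this loss, $\alpha=c$.

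A *mass function* on $\mathcal H$ is the law of a random subset of $\mathcal H$, and the unnormalized combination $m_1\cap m_2$ is the law of the intersection of two independent such subsets [11, 12]. Given a learning rate $\eta>0$, put $p=1-e^{-\eta}$, so that

$$\eta(1-\eta/2)\le p<\eta .$$

Algorithm 1 restates Algorithm 6 of [3].

> **Algorithm 1** Evidential Weighted Majority
>
> Set $w^1(\mathcal H)=1$. For $t=1,\dots,T$:
>
> 1. Receive $x_t$ and draw $A\ne\emptyset$ with probability $m^t(A)=w^t(A)/(1-w^t(\emptyset))$.
> 2. Predict $A(x_t)$ and receive $y_t$.
> 3. Set $w^{t+1}=w^t\cap\big(p\,\delta_{C_t}+(1-p)\,\delta_{\mathcal H}\big)$, where $\delta_C$ is the unit mass on $C$.

Its expected regret is

$$R=\sum_{t=1}^T\sum_{A\neq\emptyset}m^t(A)\,l(y_t,A(x_t))-L .$$

Theorem 3.4 of [3] assumes that $\eta\in(0.2,\ln2]$ and that abstaining costs no more than erring. It claims that

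$$R<B(\eta)\,T,\qquad\text{where }B(\eta)=\frac{1-e^{-\eta}}{4\eta}+\frac\eta2, \tag{1}$$

and that, for $N$ large, this improves on any bound of the form $C\sqrt{T\ln N}$.

In [3] the term $L$ is written $\min_h\sum_{t=1}^{T+1}v_h^t$, and $v^t_h$ is not defined in the article. We take it to be the indicator that $h$ errs in round $t$, in agreement with the explanation that follows the theorem there. Section 3.2 treats the other natural reading, in which experts are charged according to $l$; the two coincide for $l_c$. The extra summand $v_h^{T+1}\ge0$ can only lower the regret, so our upper bounds also hold when it is included.

**Example 2.1.** *Let $\mathcal H=\{h,h'\}$, and suppose that only $h$ is correct in round 1 and only $h'$ in round 2. Then $w^3$ gives mass $(1-p)^2$ to $\mathcal H$, mass $p(1-p)$ to each singleton and mass $p^2$ to $\emptyset$. If the experts disagree in round 3, the learner abstains with probability $(1-p)/(1+p)$.*

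## 3 Methods

In this section we first prove (1) and delimit its validity, and then consider what holds beyond those limits. All the upper bounds use the same description of Algorithm 1.

Let $\xi_1,\dots,\xi_T\in\{0,1\}$ be independent coins with $\Pr(\xi_t=1)=p$, and define

$$V_1=\mathcal H,\qquad V_{t+1}=\begin{cases}V_t\cap C_t&\xi_t=1\\ V_t&\xi_t=0.\end{cases}$$

By step 3, $w^t$ is the law of $V_t$. Hence $m^t$ is the law of $V_t$ given $V_t\ne\emptyset$, an event of positive probability since all coins may be $0$. The learner thus outputs the wrong label in round $t$ with probability

$$\varepsilon_t=\Pr(V_t\cap C_t=\emptyset\mid V_t\ne\emptyset).$$

### 3.1 The Regret Bound and Its Exact Range of Validity

**Upper Bound.** A mistake of the learner is an opportunity for the random set to become empty, whereas a good expert is likely to keep it non-empty. Comparing these two effects gives the main result.

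**Theorem 3.1.** *For every $\eta>0$ and every loss with values in $[0,1]$, Algorithm 1 satisfies*

$$R\le T\max\{\alpha,\eta/2\}.$$

*In particular, (1) holds whenever $\alpha<B(\eta)$. For any $C>0$, the bound in (1) is smaller than $C\sqrt{T\ln N}$ once $\ln N>TB(\eta)^2/C^2$.*

*Proof.* A best expert belongs to $V_{T+1}$ exactly when the coins of its $L$ mistakes are all $0$, which has probability $e^{-\eta L}$. Given $V_t\neq\emptyset$, the set $V_{t+1}$ is empty with probability $p\varepsilon_t$. Therefore

$$e^{-\eta L}\le\Pr(V_{T+1}\ne\emptyset)=\prod_{t=1}^T(1-p\varepsilon_t)\le e^{-p\sum_t\varepsilon_t}.$$

Taking logarithms and using $p\ge\eta(1-\eta/2)$,

$$(1-\eta/2)\sum_{t=1}^T\varepsilon_t\le L. \tag{2}$$

The expected loss in round $t$ is at most $\varepsilon_t+(1-\varepsilon_t)\alpha$. Summing over $t$ and applying (2),

$$R\le\sum_{t=1}^T\Big(\varepsilon_t\,\frac\eta2+(1-\varepsilon_t)\,\alpha\Big)\le T\max\{\alpha,\eta/2\}.$$

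The second claim follows from $\eta/2<B(\eta)$, and the third by squaring. □

Since $B(\eta)\ge 1/4+3\eta/8$, inequality (1) holds throughout $\eta\in(0.2,\ln 2]$ when $\alpha\le0.325$, and for every $\eta>0$ when $\alpha\le1/4$. The proof applies unchanged to infinite sets of experts.

**Lower Bound.** To see that the condition on $\alpha$ is necessary, we use the familiar example, from the Knows-What-It-Knows model [8], in which experts are eliminated one at a time.

**Theorem 3.2.** *For every loss with values in $[0,1]$, every $\eta>0$ and every $N>T$, there is a problem with $N$ experts on which $L=0$ and $R=\alpha T$. Consequently, (1) holds for all expert sets and all sequences if and only if $\alpha<B(\eta)$.*

*Proof.* Choose $y\in S\subseteq Y$ with $l(y,S)=\alpha$. Let $X=\{1,\dots,N\}$ and $\mathcal H=\{h_0,\dots,h_{N-1}\}$, where $h_i(x)=1-y$ if $x=i$ and $h_i(x)=y$ otherwise. Let every label be $y$. Then $h_0$ never errs, so $L=0$.

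If $S=\{y\}$, take $x_t=N$, on which all experts predict $y$. If $S=Y$, take $x_t=t$. Neither $h_0$ nor $h_t$ errs before round $t$, so both belong to $V_t$ with certainty, and they disagree on $x_t$.

In both cases the learner predicts $S$ in every round, so $R=\alpha T$. Together with Theorem 3.1, this gives the equivalence. □

For instance, $l_{1/2}$ and $\eta=1/4$ satisfy the hypotheses of [3], yet the regret is $T/2$, while (1) promises less than $0.347\,T$. The loss $l_{0.6}$ violates (1) for every $\eta\le\ln2$, because $B(\eta)<1/4+\eta/2<0.6$.

Since $h_0$ remains correct in a further round labeled $y$, the summand $v_h^{T+1}$ does not remove these counterexamples. They apply under any definition of $v_h^t$ that charges nothing to an expert who is always right.

**Comparison with Other Learners.** The last claim of Theorem 3.1 compares two upper bounds. The standard random-label argument turns it into a comparison of actual worst-case regrets.

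**Proposition 3.1.** *Let $X=\{1,\dots,T\}$, $\mathcal H=Y^X$ and $l=l_c$. The worst-case expected regret is at least $T\min\{c,1/2\}$ for every learner, and at least $T/2$ for every non-cautious learner. Hence Algorithm 1 is strictly better in the worst case than all non-cautious learners if $c<1/2$ and $\eta<1$, and it is minimax optimal if $\eta/2\le c\le1/2$.*

*Proof.* Take $x_t=t$ and independent uniform labels. Then $L=0$. In each round, predicting a label costs $1/2$ in expectation and abstaining costs $c$. The lower bounds thus hold on average, and so for some sequence. The remaining claims follow from Theorem 3.1. □

### 3.2 Extensions to Other Costs

**Expensive Abstentions.** The counterexample uses a fresh expert in each round. For a fixed set of experts, the expected number of abstentions is bounded independently of $T$, which restores (1) over long horizons.

**Theorem 3.3.** *Assume that $l(y,\{y\})=0$ for both labels. Then, for every $\eta>0$,*

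$$R\le\frac{\eta T}2+\frac{\alpha N(1+\ln N)}{p}.$$

*In particular, if $\eta\in(0.2,\ln2]$ and $T\ge25N(1+\ln N)$, then (1) holds for all abstention costs in $[0,1]$.*

*Proof.* Let $D_t$ be the event $\emptyset\ne V_t\cap C_t\ne V_t$. The learner abstains in round $t$ with probability $a_t=\Pr(D_t)/\Pr(V_t\ne\emptyset)$.

Put $U_t=1/|V_t\cap C_t|$ on $D_t$, and $U_t=0$ elsewhere. Then $\mathbb 1_{D_t}=\sum_{h\in C_t}\mathbb 1_{h\in V_t}U_t$. As $\Pr(V_t\ne\emptyset)\ge\Pr(h\in V_t)>0$, we obtain

$$a_t\le\sum_{h\in C_t}\mathbb E[U_t\mid h\in V_t].$$

Let $\mathbb E_h$ denote expectation given $h\in V_{T+1}$. This conditioning sets the coins of the mistakes of $h$ to $0$ and leaves the other coins independent with bias $p$. Since $U_t$ depends only on $\xi_1,\dots,\xi_{t-1}$, for $h\in C_t$ we have

$$p\,\mathbb E[U_t\mid h\in V_t]=p\,\mathbb E_h[U_t]=\mathbb E_h[\xi_tU_t].$$

Whenever $\xi_tU_t\ne0$, it equals $1/|V_{t+1}|$, and $1\le|V_{t+1}|<|V_t|$. The non-zero terms of $\sum_t\xi_tU_t$ are therefore reciprocals of distinct positive integers below $N$, and

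$$p\sum_{t=1}^Ta_t\le\sum_{h\in\mathcal H}\mathbb E_h\Big[\sum_{t=1}^T\xi_tU_t\Big]\le N(1+\ln N).$$

Now $R\le\sum_t\varepsilon_t-L+\alpha\sum_ta_t$, and (2) gives $\sum_t\varepsilon_t-L\le\eta T/2$. This proves the bound.

As $\alpha\le1$, the bound implies (1) when $T>(4\eta/p^2)N(1+\ln N)$. For $\eta\in(0.2,\ln2]$ we have $p^2/\eta\ge\eta(1-\eta/2)^2\ge\eta(1-\eta)>0.16$, so $4\eta/p^2<25$. □

**Experts Charged by the Same Loss.** Let $R'$ be the regret obtained by replacing $L$ with $\min_h\sum_{t\le T}l(y_t,\{h(x_t)\})$. It does not change when $l$ is replaced by $l'(y,S)=l(y,S)-l(y,\{y\})$. Let $\alpha'=\max\{l'(y,S):y\in S\}$, and let $d\le D$ be the two values of $l'(y,\{1-y\})$.

**Proposition 3.2.** *If $d\ge0$, then $R'\le T\max\{\alpha',\,D-d+d\eta/2\}$. If also $D=d$, then $R'<B(\eta)T$ holds for all problems if and only if $\alpha'<B(\eta)$.*

*Proof.* Under $l'$, the learner's expected loss in round $t$ is at most $D\varepsilon_t+\alpha'(1-\varepsilon_t)$. By (2), every expert has total loss at least $dL\ge d(1-\eta/2)\sum_t\varepsilon_t$. Subtracting gives the bound. Sufficiency follows because $d\le1$. For necessity, the construction of Theorem 3.2, applied to $l'$, gives $R'=\alpha'T$. □

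Under this reading, some restriction on $D-d$ is needed even when abstention is free. Let $l(1,\{0\})=1$ and let all other costs be $0$. Take the two constant experts, and $n$ labels $0$ followed by $n$ labels $1$, so that the expert predicting $1$ has no loss.

In round $t=n+j+1$, with $0\le j<n$, that expert lies in $V_t$ with probability $e^{-\eta n}$, and the other with probability $e^{-\eta j}$. Hence $\varepsilon_t\ge1-e^{-\eta(n-j)}$, and summing gives $R'\ge T/2-1/p$. For $\eta\le1/2$ and large $T$, this exceeds $B(\eta)T$.

## 4 Discussion and Interpretation

We first explain why the number of experts disappears. The proof of Theorem 3.1 follows the potential method of Littlestone and Warmuth [9] and of Freund and Schapire [5]. As observed in [3], the plausibilities $\Pr(h\in V_t)$ are the usual exponential weights. The classical potential is their sum, $\mathbb E|V_t|$, whose initial value $N$ produces the term $(\ln N)/\eta$.

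We use instead the probability of the *union* of the same events, $\Pr(V_t\ne\emptyset)$, whose initial value is $1$. Its one-step change is an exact identity, so individual sets of experts need not be tracked or assigned surrogate losses. In the language of BFT, its negative logarithm is Shafer's *weight of conflict* [12]. The proof says that conflict grows by at least $p$ per expected mistake of the learner, and never exceeds $\eta$ times the number of mistakes of any expert.

This view also explains the missing hypothesis. A set that abstains contains a correct expert, so it generates no conflict. Abstentions must therefore be paid for separately, either through their cost (Theorem 3.1) or through their number (Theorem 3.3).

We then turn to the origin of the other ingredients. Simulating a combination of mass functions by independent draws, and discarding empty intersections, is the basis of Wilson's Monte Carlo method [13]. Weighting predictors indexed by subsets of rounds goes back to Ben-David, Pál and Shalev-Shwartz [2], and Attias, Hanneke and Ramaswami [1] prune the non-realizable branches of such a family.

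The closest analogue of Theorem 3.3 known to us is due to Gangrade et al. [6]. They update a version space at random with rate $p$ and obtain $\tilde O(N/p)$ mistakes with about $pT$ excess abstentions, under a different feedback model and against an error-free selective classifier. Dividing by the number of covering events, as in the definition of $U_t$, is the device used by Karp, Luby and Madras [7].

## 5 Conclusion

In this article we derived the regret bound for Evidential Weighted Majority from two estimates of the probability that a random set is non-empty. The inequality of [3] fails under its printed hypotheses. It holds for all problems exactly when $\alpha<B(\eta)$, and it then follows from the sharper bound $T\max\{\alpha,\eta/2\}$. We leave two questions open: 1) whether the factor $1+\ln N$ in Theorem 3.3 can be removed; 2) what the exact worst-case regret is when the experts are charged by a loss that weighs the two kinds of mistake differently.
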